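# The Noise Threshold of Subspace Clustering of Subspaces: Exact Clustering With and Without Subspace Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace Clustering of Subspaces (SCoS) groups $K$ matrices according to the $L$-dimensional subspaces that their column spaces share. Its existing theory concerns noiseless data. We determine, with the sharp constant, the noise level at which exact clustering becomes impossible. We consider a fixed number of random shared subspaces and views of dimension proportional to the ambient dimension $N$. One formula, expressed through a deformed semicircle law, covers every $L$ from one to order $N$ and every subexponential $K\to\infty$. It applies to a class of noise models that includes additive Gaussian noise with interference of arbitrary power. The formula reveals a phase in which all views can be clustered without error although no shared subspace can be estimated, and a phase in which accuracy jumps from chance to perfect. A polynomial-time algorithm attains the threshold outside one explicit window, and is always within a factor equal to the number of clusters.

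**Keywords:** Subspace Clustering, Partially Common Subspaces, Generalized Canonical Correlation Analysis, Exact Recovery, Phase Transitions

## I. Introduction

In array processing and hyperspectral imaging, a sample is often a matrix, or view, whose columns have been mixed in an unknown way. The useful information then lies in its column space. Generalized Canonical Correlation Analysis (GCCA) looks for one subspace common to all views [2]. Karakasis and Sidiropoulos [1] introduced Subspace Clustering of Subspaces (SCoS), in which the views fall into unknown groups and each group has its own common subspace.

The main empirical finding of [1] is that SCoS tolerates very strong noise, with accuracy remaining perfect down to a critical signal strength. The theory in [1] does not address this behavior. It assumes noiseless views, and for $K$ views of dimension $M$ in $\mathbb R^N$ sharing $L$ dimensions, its conditions force $K(M-L)\le 2N$. This leaves open how much noise any method can tolerate, and which method reaches that limit.

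Neighboring results do not settle the question. Noisy subspace clustering has been analyzed for vector samples [3]. Sharp thresholds are known for finite-rank signals in a fixed number of views [4]–[6], where there are no groups of views to find. Ndaoud [7] and Chen and Yang [8] found the exact recovery threshold for Gaussian mixtures with unstructured centers. Lyu and Xia [9] obtained the optimal error exponent for mixtures with low-rank centers, when the signal is strong enough to estimate those centers. We must also cover signals for which the centers can be estimated only partly, or not at all. For this we build on rotationally invariant matrix denoising [10]–[12]. The function $J$ below comes from that literature, where the noise is additive and there are no labels.

This paper makes three contributions. First, we find the threshold for exact clustering, with matching achievability and impossibility results. Second, we show that clustering and subspace estimation separate: when $L=o(N)$ and $K\log K=O(L^2)$, exact clustering is possible at noise levels where no subspace can be estimated even with known labels. Third, we give an algorithm that attains the threshold. In the phase just described it filters the whole spectrum of each cluster, and we show that keeping only the $L$ leading eigenvectors can reduce accuracy to chance. The main tool in the impossibility proof is that the predictive law of a new view is within divergence $K^{-1+o(1)}$ of an explicit exponential family.

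**Notation:** For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $A^\circ=A-(\operatorname{tr}A/N)I$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The sum of the $L$ largest singular values is $\|\cdot\|_{(L)}$, and $[A]_L$ is a best rank-$L$ approximation of $A$. We write $P^\perp=I-P$, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Constants $c,C>0$ do not depend on $N$. The relation $a\sim b$ means $a/b\to1$, and "w.h.p." means with probability tending to one.

## II. Preliminaries

In this section, we collect the facts about random projectors and limiting spectra that the analysis requires.

### A. Tilted Laws on the Grassmannian

Let $\mathrm{Gr}(N,d)$ be the set of rank-$d$ orthogonal projectors, with uniform law $\mu_0$ and metric $\frac12\|dP\|_F^2$. Its Ricci curvature is $N-2$. We use the following standard facts [13]. If the Ricci curvature minus the Hessian of $\log(d\mu/d\mu_0)$ is at least $N/2$, then
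$$D(p\|\mu)\le \frac1N\int\Big|\operatorname{grad}\log\frac{dp}{d\mu}\Big|^2dp .\tag{1}$$
This inequality passes to products of such laws. For $1$-Lipschitz $g$ and the Wasserstein distance $W_2$, it implies
$$\operatorname{Var}g\le \frac CN,\qquad \mathbb E e^{u(g-\mathbb Eg)}\le e^{Cu^2/N},\qquad W_2^2(p,\mu)\le \frac CN D(p\|\mu).\tag{2}$$

For a function $\psi$ of a symmetric matrix, $\|\nabla\psi\|$ is the spectral norm of its Euclidean gradient. By $\|\nabla^2\psi\|$ we mean the operator norm of its Hessian with respect to $\|\cdot\|_F$.

**Lemma 1.** *Let $d\mu\propto e^{N\psi/2}d\mu_0$, where $\|\nabla\psi\|,\|\nabla^2\psi\|\le\delta\le1/12$ on $\{0\preceq P\preceq I\}$ and $N\ge8$. Put $\tau=d/N$. Then (1) holds and $\|\mathbb EP-\tau I\|\le\delta$. For traceless $B$,*
$$\mathbb E\langle B,P\rangle=\mathbb E\operatorname{tr}(\nabla\psi\,PBP^\perp),\tag{3}$$
*and both $\mathbb E\operatorname{tr}(BPBP^\perp)$ and $\frac N2\operatorname{Var}\langle B,P\rangle$ equal $\big(\tau(1-\tau)+O(\delta+1/N)\big)\|B\|_F^2$.*

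*Proof.* Along a unit-speed geodesic, $\|\dot P\|_F^2=2$ and $\ddot P$ has nuclear norm $4$. The Hessian of $N\psi/2$ is therefore at most $3N\delta$, which gives (1).

An orthonormal tangent basis consists of the matrices $uv^T+vu^T$, where $u$ and $v$ run over orthonormal bases of the ranges of $P$ and $P^\perp$. Using it, the Laplacian of $P$ is $-2N(P-\tau I)$, and the gradients of $\langle A,P\rangle$ and $\langle B,P\rangle$ have inner product $4\operatorname{tr}(APBP^\perp)$. Put $h_B=\operatorname{tr}(\nabla\psi\,PBP^\perp)$. The diffusion generator $\mathcal L$ that is reversible for $\mu$ thus satisfies, for every symmetric $B$,
$$\mathcal L\langle B,P\rangle=-2N\big(\langle B,P-\tau I\rangle-h_B\big).$$
Taking expectations gives (3) and the bound on $\mathbb EP$.

Now let $B$ be traceless with $\|B\|_F=1$. Taking the covariance of the last identity with $\langle B,P\rangle$ gives
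$$\operatorname{Var}\langle B,P\rangle=\tfrac2N\mathbb E\operatorname{tr}(BPBP^\perp)+\operatorname{Cov}(\langle B,P\rangle,h_B).$$
The last term is $O(\delta/N)$ by (2), since $h_B$ is $O(\delta)$-Lipschitz. Finally, for $g=\operatorname{tr}(BPBP)$,
$$\mathcal Lg=-4N\big(g-\tau\operatorname{tr}(B^2P)-h_{BPB}\big)-4\langle B,P\rangle^2+4\operatorname{tr}(BPBP^\perp).$$
Here $|h_{BPB}|\le\delta$ and $\mathbb E\langle B,P\rangle^2\le N\delta^2+C/N$. Hence $\mathbb Eg=\tau^2+O(\delta+1/N)$. The claim follows from $\operatorname{tr}(BPBP^\perp)=\operatorname{tr}(B^2P)-g$. ∎

### B. The Deformed Semicircle Law

For $0\le\alpha<1$ and $t=\sqrt s\ge0$, let $\rho=\rho_{\alpha,s}$ be the free convolution of the semicircle law on $[-2,2]$ with $(1-\alpha)\delta_0+\alpha\delta_t$. For $\operatorname{Im}z>0$, its Cauchy transform $m(z)=\int(z-x)^{-1}d\rho(x)$ is the unique solution with $\operatorname{Im}m\le0$ of
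$$m=\frac{1-\alpha}{z-m}+\frac{\alpha}{z-t-m}.\tag{4}$$
The transform extends continuously to the real line, and $\rho$ has a density whose cube is Lipschitz with an absolute constant [14]. Therefore
$$J(\alpha,s):=s\alpha(1-\alpha)-1+\frac{4\pi^2}{3}\int\rho_{\alpha,s}(x)^3dx\tag{5}$$
is continuous.

Let $\nu$ be the probability law with Cauchy transform $m_\nu=(z-t-m)^{-1}$. When $\nu\ll\rho$, put $\chi^2=\int(d\nu/d\rho-1)^2d\rho$. For $\alpha,s>0$, we have $\alpha\nu\le\rho$ and (cf. [11], [12])
$$J(\alpha,s)=s\alpha^2\chi^2>0.\tag{6}$$
Indeed, (4) reads $(z-m)m=1+\alpha t\,m_\nu$. Its imaginary part gives $\alpha t\,d\nu/d\rho=x-2h(x)$, where $h=\operatorname{Re}m$. To get (6), square this identity and integrate, using $\int x^2d\rho=1+s\alpha$, $\int xh\,d\rho=\frac12$, and $\int h^2d\rho=\frac{\pi^2}{3}\int\rho^3$. Positivity holds because $\nu$ and $\rho$ have different means.

For $\alpha=0$, $\rho$ is the semicircle law and
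$$d\nu=\frac{d\rho(x)}{1-tx+t^2}+(1-t^{-2})_+\,\delta_{t+1/t}.\tag{7}$$
In particular, $\chi^2=s/(1-s)$ when $\alpha=0$ and $s<1$.

We also use a special case of [15, Theorem 1.6]. Let $Y$ be a bounded sequence of symmetric matrices with semicircular limiting spectrum. Suppose $0<u<1$ and $\lambda_{\max}(Y)\to y>u+1/u$. Then, for $v$ uniform on the unit sphere,
$$\frac2N\log\mathbb E_v\,e^{Nu\,v^TYv/2}\to uy-1-\int\log\big(u(y-x)\big)d\rho(x)>\frac{u^2}{2}.\tag{8}$$
The inequality holds because the limit equals $u^2/2$ at $y=u+1/u$ and increases strictly beyond that point.

## III. Theory

In this section, we define the noise model, state the threshold, and prove that no method succeeds below it.

### A. Generative Model

Let $G_1,\dots,G_R$ be independent uniform $N\times L$ orthonormal frames, and put $\Pi_r=G_rG_r^T$. The labels $r_1,\dots,r_K$ are independent and uniform on $\{1,\dots,R\}$. Given these, we observe independent projectors $P_k\in\mathrm{Gr}(N,M)$, the column spaces of the views.

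**Definition 1.** The views have *strength* $w>0$ if the density of $P_k$ with respect to $\mu_0$ is proportional to $\exp\big(\frac N2\phi(G_{r_k}^TPG_{r_k})\big)$. Here $\phi$ is invariant under orthogonal conjugation and satisfies
$$\|\nabla\phi-wI\|\le Cw^2,\qquad\|\nabla^2\phi\|\le Cw^2\qquad\text{on }\{0\preceq S\preceq I_L\}.$$

The choice $\phi=w\operatorname{tr}$ gives the *Bingham model* [16]. Its maximum likelihood estimator is the chordal-distance criterion of [1]:
$$\min_{\hat r_1,\dots,\hat r_K,\ \hat P_1,\dots,\hat P_R\in\mathrm{Gr}(N,L)}\ \sum_k\tfrac12\|P_k-\hat P_{\hat r_k}\|_F^2.\tag{9}$$

The class also contains the column spaces of
$$X_k=\big[\sqrt\beta\,G_{r_k}Q_k+E_k,\ \ H_k\big]\,T_k.\tag{10}$$
Here $Q_k\in\mathbb R^{L\times M_1}$, $E_k\in\mathbb R^{N\times M_1}$, and $H_k\in\mathbb R^{N\times(M-M_1)}$ have independent standard normal entries. The matrix $T_k$ is an arbitrary invertible mixing, so the interference $H_k$ may have any power. With $M_1=L$ and the noise removed, this is the model of [1] with random private subspaces. With $M_1=M$, it describes a patch of $M$ noisy pixels.

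**Proposition 1.** *If $M\ge cN$, $M_1\ge cM$, and $\beta$ is sufficiently small, the column spaces of (10) have strength $w=\beta M_1/M$.*

*Proof.* Let $\Pi=\Pi_{r_k}$ and $\gamma=\beta/(1+\beta)$. The span of the first block has density proportional to $\det(I-\gamma U_1^T\Pi U_1)^{-N/2}$, where $U_1$ is an orthonormal basis [16]. The density of $P=UU^T$ is the average of this quantity over the $M_1$-dimensional subspaces of $\operatorname{col}(U)$. It is thus proportional to $e^{N\Psi(U^T\Pi U)/2}$, where
$$e^{N\Psi(S)/2}=\int_{\mathrm{Gr}(M,M_1)}e^{N\psi(S,P')/2}d\mu_0(P'),\qquad\psi=-\log\det(I-\gamma SP').$$
Lemma 1 applies to the tilted law of $P'$ with $\delta=O(\gamma)$. We have $\nabla_S\psi=\gamma P'+O(\gamma^2)$, and this gradient is $O(\gamma)$-Lipschitz in $P'$. Hence
$$\nabla\Psi=\mathbb E\nabla_S\psi=\gamma\tfrac{M_1}{M}I+O(\gamma^2),\qquad\nabla^2\Psi=\mathbb E\nabla_S^2\psi+\tfrac N2\operatorname{Cov}(\nabla_S\psi)=O(\gamma^2).$$
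Since $U^T\Pi U$ and $G_{r_k}^TPG_{r_k}$ have the same nonzero eigenvalues, we may take $\phi(S)=\Psi(S\oplus0)$. ∎

### B. The Threshold

We let $N\to\infty$ and assume
$$R\ge2\text{ is fixed},\qquad\tau:=M/N\to\tau_0\in(0,1),\qquad1\le L\le M,\qquad K\to\infty,\qquad\log K=o(N).$$
The dimensions, $R$, and $w$ are known. Put
$$\alpha=L/N,\qquad n=K/R,\qquad\theta=w^2\tau(1-\tau),\qquad s=n\theta.$$
Thus $s$ is the signal-to-noise ratio accumulated over one cluster. Let $s_*$ be the solution of
$$\boxed{\,N^2J(\alpha,s_*)=8n\log K\,}\tag{11}$$
We show in Section III-D that it exists and is unique. *Exact clustering* means recovering all labels up to a permutation.

**Theorem 1.** *Suppose the views have strength $w$, and $s/s_*\to\lambda\in(0,\infty)$.*

*(i) If $\lambda<1$, every estimator achieves exact clustering with probability tending to zero.*

*(ii) If $\lambda>1$, some estimator achieves exact clustering w.h.p.*

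*(iii) Let $\lambda>1$, and let $\alpha$, $s$, and $K/L^2$ converge in $[0,\infty]$. The estimator of Section IV achieves exact clustering w.h.p. It runs in polynomial time unless $\alpha\to0$, $\lim K/L^2>0$, and $\lim s\le R$ all hold. In particular, it runs in polynomial time whenever $\lambda>R$.*

For sublinear $L$, the threshold has an elementary form.

**Corollary 1.** *In the setting of Theorem 1, let $L=o(N)$ and $\Gamma=8n\log K$.*

*(a) The threshold satisfies*
$$s_*\sim\frac{2}{1+\sqrt{1+4L^2/\Gamma}}\left(\sqrt{1+\frac{\Gamma}{4NL}}+\sqrt{\frac{\Gamma}{4NL}}\right)^2.$$

*(b) If $\limsup s<1$, every estimate $\hat P\in\mathrm{Gr}(N,L)$ has $\mathbb E\langle\hat P,\Pi_1\rangle=o(L)$, even if it uses the true labels.*

*(c) If $L^2=o(K)$, $\Gamma=o(NL)$, and $\lambda<1$, the posterior of $r_1$ given the data and all other labels is asymptotically uniform.*

Part (a) describes three phases.

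| Number of views | Threshold $s_*$ | Situation at the threshold |
|---|---|---|
| $\Gamma\ll L^2$ | $\sqrt\Gamma/L$ | The subspaces cannot be estimated. |
| $L^2\ll\Gamma\ll NL$ | $1$ | Estimation and exact clustering become possible together. |
| $\Gamma\gg NL$ | $\Gamma/(NL)$ | Knowing the subspaces would not lower the threshold. |

For comparison, treating the projectors as an unstructured Gaussian mixture would suggest a threshold of order $\sqrt\Gamma/L+\Gamma/(NL)$ [7], [8]. At $\Gamma=NL$, the true threshold is smaller by a factor of order $\sqrt{N/L}$.

### C. Single Views and Sums of Views

Here and in Section III-D we assume $\theta\to0$. At the end of Section III-D, we verify this under the hypotheses of Theorem 1.

Consider a view with subspace $\Pi=GG^T$. By invariance, $\mathbb E[G^TPG]$ is a multiple of $I$, and $\nabla\phi$ at that matrix equals $w'I$ with $w'\sim w$. We replace $w$ by $w'$, which does not affect $\lambda$. The gradient of $P\mapsto\phi(G^TPG)$ is then $w\Pi+\Delta$, where
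$$\|\Delta\|_F^2\le C\theta^2L,\qquad\mathbb E\|\Delta\|_F^2\le C\theta^2L^2/N.\tag{12}$$
The second bound uses the Hessian assumption and (2) for each entry of $G^TPG$.

Define the standardized view
$$\xi=(P-\tau I)/\sqrt{\tau(1-\tau)}.$$
For traceless $A$, let $\mu_A$ have density $\exp\big(\frac N2\langle A,\xi\rangle-\Lambda(A)\big)$. The Bingham model is $\mu_{\sqrt\theta\,\Pi^\circ}$. If $\|A\|\to0$, integrating the covariance in Lemma 1 along the segment from $0$ to $A$ gives
$$\Lambda(A)\sim\tfrac N4\|A\|_F^2,\qquad\|\mathbb E_{\mu_A}\xi-A\|_F=o(\|A\|_F).\tag{13}$$

**Lemma 2.** *Given $G$, the following hold uniformly in traceless $B\neq0$.*

*(a) $\mathbb E\xi=b\Pi^\circ$, where $b\sim\sqrt\theta$.*

*(b) The centered view $\eta=\xi-\mathbb E\xi$ has $\operatorname{Var}\langle B,\eta\rangle\sim\frac2N\|B\|_F^2$. If $\|B\|\to0$, then $\log\mathbb Ee^{N\langle B,\eta\rangle/2}\sim\frac N4\|B\|_F^2$.*

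*(c) For $0\le a\le C\sqrt{\log K}$, we have $\mathbb P\big(\langle B,\eta\rangle\ge a\sqrt{2/N}\,\|B\|_F\big)=e^{-a^2/2}K^{o(1)}$.*

*Proof.* Invariance makes $\mathbb E\xi$ a multiple of $\Pi^\circ$. The multiple follows from (3) with $B=\Pi^\circ$, together with (12). Part (b) is Lemma 1, applied to the view law and its exponential tilts.

For (c), let $Z=\langle B,\eta\rangle/(\sqrt{2/N}\|B\|_F)$. Since $\log K=o(N)$, Lemma 1 applies to the tilt $e^{uZ}$ for $u=O(\sqrt{\log K})$. Under this tilt, $Z$ has mean $(1+o(1))u$ and variance $1+o(1)$. Chernoff's bound gives the upper estimate. For the lower estimate, take $u=a+\varepsilon\sqrt{\log K}$. The tilted law then concentrates on $[a,a+2\varepsilon\sqrt{\log K}]$. Undo the tilt and let $\varepsilon\to0$. ∎

The next lemma shows that sums of views undergo the transition of [17]. We control the top eigenvalue through a spherical integral, in the spirit of [18].

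**Lemma 3.** *Let $W=j^{-1/2}\sum_{k\le j}\eta_k$, where the centered views are independent with arbitrary fixed subspaces. Then $\mathbb E\|W\|\le C$, and $\|W\|\le C$ with probability $1-e^{-cN}$.*

*Let $j\to\infty$, and let $V$ be a fixed $N\times\ell$ orthonormal frame with $\ell/N\to\alpha_0<1$. Let $Y=W+tVV^T+o(1)$, where $t\ge0$ is fixed and the error is deterministic and measured in spectral norm. Take $\rho,\nu$ with parameters $(\alpha_0,t^2)$. The following hold for bounded continuous $f$ and $\varepsilon>0$.*

*(a) In probability, $\frac1N\operatorname{tr}f(Y)\to\int f\,d\rho$ and $\frac1\ell\operatorname{tr}V^Tf(Y)V\to\int f\,d\nu$.*

*(b) If $\alpha_0=0$, then $\frac1\ell\|V^Tf(Y)V-(\int f\,d\nu)I\|_F^2\to0$ in probability. With $\bar t=\max(t,1)$, we have $\lambda_{\max}(Y)\le\bar t+1/\bar t+\varepsilon$ with probability $1-e^{-cN}$.*

*(c) If $\alpha_0=0$ and $t>1$, then w.h.p. at most $\ell$ eigenvalues exceed $2+\varepsilon$, and at least $(1-o(1))\ell$ lie within $\varepsilon$ of $t+1/t$.*

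*Proof.* The bounds on $\|W\|$ follow from (2) and a net of the sphere.

By Lemma 2(b), the covariance of $\eta_k$ is $1-o(1)$ times that of a traceless Gaussian orthogonal ensemble, plus the covariance of a random symmetric matrix $\zeta$ with $\|\mathbb E\zeta^2\|=o(1)$. Since $\|\mathbb E\zeta B\zeta\|\le\|B\|\|\mathbb E\zeta^2\|$, it follows that
$$\mathbb E[\eta_kB\eta_k]=\tfrac{\operatorname{tr}B}{N}I+o(\|B\|).$$

Fix $z$ with $\operatorname{Im}z>0$. Put $\mathcal R=(z-Y)^{-1}$ and $y_k=\eta_k/\sqrt j$, and let $\mathcal R_k$ be the resolvent with $y_k$ removed. As $\|y_k\|\le C/\sqrt j$, the resolvent expansion gives $\mathbb E[y_k\mathcal R]=\mathbb E[y_k\mathcal R_ky_k\mathcal R_k]+O(j^{-3/2})$. By (2), $\operatorname{tr}\mathcal R/N$ concentrates at its mean $m_N$. Summing over $k$ gives $\mathbb E[W\mathcal R]=m_N\mathbb E\mathcal R+o(1)$, so
$$\mathbb E\mathcal R=(z-m_N-tVV^T)^{-1}+o(1).$$
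Every limit point of $m_N$ solves (4), and hence $m_N\to m$. By (2), $\frac1\ell\operatorname{tr}V^T\mathcal RV$ and each entry of $V^T\mathcal RV$ have variance $O(1/N)$. This proves (a) and the first claim of (b) for resolvents. They extend to $f$ by uniform approximation.

For the eigenvalue bound, fix $0<u<1/\bar t$ and let $v$ be uniform on the sphere. Write a standard Gaussian vector as $v$ times an independent radius. Jensen's inequality then gives $\mathbb E_ve^{Nut\|V^Tv\|^2/2}\le(1-ut)^{-\ell/2}=e^{o(N)}$. Together with Lemma 2(b), this yields
$$\mathbb E\,\mathbb E_ve^{Nu\,v^TYv/2}\le e^{Nu^2/4+o(N)}.$$
Markov's inequality and (8) imply $\lambda_{\max}(Y)\le u+1/u+\varepsilon$ w.h.p. Let $u\uparrow1/\bar t$. The exponential probability bound follows from (2).

In (c), the first claim follows from interlacing and the case $t=0$. For the second, apply (b) to a bump function at $t+1/t$. By (7), $V^Tf(Y)V$ then has rank $(1-o(1))\ell$. ∎

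### D. Learning a Subspace From Labeled Views

Consider $j$ views of one uniformly random subspace $\Pi$, and define
$$\hat\Pi_j=\mathbb E[\Pi^\circ\mid P_1,\dots,P_j],\qquad q_j=\mathbb E\|\hat\Pi_j\|_F^2.$$
Since $\hat\Pi_j$ is a martingale, $q_j$ is nondecreasing. We need $q_j$ up to a factor $1+o(1)$, even when it is much smaller than $L$.

Assume $j\to\infty$, $\sigma\sim j\theta$, and $NL\sigma\to\infty$. Put
$$Y=j^{-1/2}\sum_{k\le j}\xi_k+\alpha\sqrt\sigma\,I=W+\sqrt\sigma\,\Pi+o(\sqrt\sigma).\tag{14}$$
Unless $\alpha\to0$ and $\sigma\to1$, some subsequence lies in one of five regimes.

| Regime | Condition | $q$ | Filter |
|---|---|---|---|
| 1 | $\sigma\to0$ | $N\sigma\alpha^2(1-\alpha)^2$ | $\sqrt\sigma\,\alpha(1-\alpha)Y$ |
| 2 | $\alpha\to0$, $\sigma\to t^2\in(0,1)$ | $N\alpha^2\sigma/(1-\sigma)$ | $\alpha f(Y)$ |
| 3 | $\alpha\to\alpha_0>0$, $\sigma\to t^2\in(0,\infty)$ | $NJ(\alpha,\sigma)/\sigma$ | $\alpha f(Y)$ |
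| 4 | $\alpha\to0$, $\sigma\to t^2\in(1,\infty)$ | $L(1-1/\sigma)^2$ | $(1-1/\sigma)[f(Y)]_L$ |
| 5 | $\sigma\to\infty$ | $L(1-\alpha)$ | $[f(Y/\sqrt\sigma)]_L$ |

The function $f$ is smooth and compactly supported. In regimes 2 and 3, it approximates $d\nu/d\rho$ on the support of $\rho$. In regime 4, it is supported in $(2,\infty)$, with $0\le f\le1$ and $f(t+1/t)=1$. In regime 5, it is supported in $(0,\infty)$, with $0\le f\le1$ and $f(1)=1$. Let $F$ be the traceless part of the filter.

**Lemma 4.** *For every $\varepsilon>0$, one can choose $f$ so that $\langle F,\Pi\rangle/q$ and $\|F\|_F^2/q$ converge in mean to constants in $[1-\varepsilon,1+\varepsilon]$. If $F'$ comes from an independent cluster, then $\langle F',\Pi\rangle/q$ and $\langle F',F\rangle/q$ tend to zero in probability.*

*Proof.* In regime 1, $\langle Y^\circ,\Pi\rangle$ has mean $(1+o(1))\sqrt\sigma L(1-\alpha)$ and variance $O(L/N)=o(\sigma L^2)$. Also, $\|Y^\circ\|_F^2/N\to1$ in mean.

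In regimes 2 and 3, Lemma 3(a) shows that the two quantities, divided by $N\alpha^2$, tend to $\int f\,d(\nu-\rho)$ and $\operatorname{Var}_\rho f$. Both approach $\chi^2$ as $f$ approaches $d\nu/d\rho$. Regime 4 follows from Lemma 3(a), (c) and (7). Regime 5 follows from $\|Y/\sqrt\sigma-\Pi\|\to0$. In regimes 2–5 the ratios are bounded, so they converge in mean.

Finally, the law of $F'$ is invariant under orthogonal conjugation. Hence $\mathbb E\langle F',B\rangle^2\le Cq\|B\|_F^2/N^2$ for fixed $B$. This suffices because $qN^2/L\to\infty$. ∎

The next lemma describes the predictive law $p_j$, the conditional law of $P_{j+1}$ given $P_1,\dots,P_j$. Let $D_j$ be the divergence of the law of $(P_1,\dots,P_j)$ from $\mu_0^{\otimes j}$. The second identity below is an analogue of the I-MMSE relation [19].

**Lemma 5.** *Let $e_j=\mathbb E\,D(p_j\|\mu_{\sqrt\theta\,\hat\Pi_j})$. Uniformly in $j$,*
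$$e_j\le CN\theta(q_{j+1}-q_j)+C\theta^2L^2,\qquad D_{j+1}-D_j=(1+o(1))\frac{N\theta}{4}q_j+e_j.\tag{15}$$

*Proof.* The log-gradient of a mixture is the posterior average of the log-gradients of its components. At $P_{j+1}$, the gradient of $\log(dp_j/d\mu_{\sqrt\theta\hat\Pi_j})$ is therefore induced by the Euclidean gradient
$$\tfrac N2\Big(w(\hat\Pi_{j+1}-\hat\Pi_j)+\mathbb E[\Delta\mid P_1,\dots,P_{j+1}]\Big).$$
The first claim follows from (1), (12), and orthogonality of martingale increments. Under $p_j$, the mean of $\xi$ is $b\hat\Pi_j$. Thus
$$D_{j+1}-D_j=\mathbb ED(p_j\|\mu_0)=e_j+\mathbb E\Big[\tfrac N2\sqrt\theta\,b\|\hat\Pi_j\|_F^2-\Lambda(\sqrt\theta\,\hat\Pi_j)\Big],$$
and (13) gives the second claim. ∎

**Proposition 2.** *In each of the five regimes, $q_j\sim q\sim NJ(\alpha,\sigma)/\sigma$.*

*Proof.* We may take $\sigma=j\theta$ and assume that $\alpha$ converges. The lower bound on $q_j$ follows from Lemma 4 and
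$$\mathbb E\|\hat\Pi_j-F\|_F^2=q_j-2\mathbb E\langle F,\Pi\rangle+\mathbb E\|F\|_F^2.\tag{16}$$
In regime 5, the upper bound is $q_j\le\|\Pi^\circ\|_F^2$. We prove the upper bound in regimes 1–4 first for Bingham views, and then in general.

*Step 1: Bingham views.* The posterior of $\Pi$ has density proportional to $e^{N\langle A,\Pi\rangle/2}$, where $A=\sqrt\sigma\,Y^\circ$. Work in an eigenbasis of $A$, with eigenvalues $a_1\ge\dots\ge a_N$. By sign symmetry, the posterior mean $\mathcal M$ is diagonal. Its entries $d_i\in[0,1]$ sum to $L$. Let $c_{il}$ be the posterior mean of $\Pi_{il}^2$. Integrating $\Pi_{il}$ by parts along rotations of the $(i,l)$ plane gives
$$d_i-d_l=N(a_i-a_l)c_{il},\qquad\sum_lc_{il}=d_i,\tag{17}$$
where the second identity is $\Pi^2=\Pi$. In particular, $d_i$ is a nondecreasing function of $a_i$. Events of probability $e^{-cN}$ may be discarded below, since $Le^{-cN}=o(q)$.

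In regime 1, $\|A\|\to0$. If $\alpha$ stays positive, Lemma 1 on $\mathrm{Gr}(N,L)$ gives $\|\mathcal M^\circ\|_F\sim\alpha(1-\alpha)\|A\|_F$. If $\alpha\to0$, average (17) over $l$ to obtain
$$d-\alpha\mathbf 1=\big(\operatorname{diag}(d)-(c_{il})\big)a.$$
The matrix on the right is a graph Laplacian, so it is positive semidefinite. It is at most $\operatorname{diag}(d)$ by the Schur product theorem. Also, $d_1\le\alpha+2\|A\|d_1$. Hence $\|\mathcal M^\circ\|_F\le d_1\|A\|_F\le(1+o(1))\alpha\|A\|_F$. Since $\mathbb E\|A\|_F^2\sim N\sigma$, both cases give the required bound.

In regime 2, (17) implies, for $x>a_1$,
$$d_1\ge\frac1N\sum_l\frac{d_1-d_l}{x-a_l}\ge\frac{d_1}{N}\sum_l\frac1{x-a_l}-\frac{\alpha}{x-a_1}.$$
Take $x=(2+2\varepsilon)\sqrt\sigma$, with $\varepsilon$ so small that $m(2+2\varepsilon)>t$. By Lemma 3 and (2), with probability $1-e^{-cN}$ we have $x-a_1\ge c$ and $\frac1N\sum_l(x-a_l)^{-1}\ge1+c$. Thus $d_1\le C\alpha$. This bound is trivial in regime 3.

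In regimes 2 and 3 we therefore have $\mathcal M=\alpha g_N(Y)$, for a random nondecreasing function $0\le g_N\le C$. Let $\rho_N,\nu_N$ be the two empirical measures in Lemma 3(a). Their limits have no atoms, so their distribution functions converge uniformly in probability. We may thus replace them by their limits when integrating $g_N$ or $g_N^2$. It follows that
$$\frac{q_j}{N\alpha^2}=\frac{\mathbb E[2\langle\mathcal M,\Pi\rangle-\|\mathcal M\|_F^2]}{N\alpha^2}-1=\mathbb E\Big[2\!\int\! g_N\,d\nu-\!\int\! g_N^2\,d\rho\Big]-1+o(1)\le\chi^2+o(1).$$

In regime 4, Jensen's inequality gives $q_j\le\mathbb E\sum_i\Pi_{ii}^2$. Choose finitely many continuous $g_h\ge0$ with supports of length at most $\varepsilon$ and $\sum_hg_h^2=1$ on a large interval. By Lemma 3(b), w.h.p.
$$\sum_i\Pi_{ii}^2\le\sum_h\|G^Tg_h(Y)G\|_F^2\le L\,(\nu\otimes\nu)\{|x-y|\le\varepsilon\}+o(L).$$
The left side is always at most $L$. As $\varepsilon\to0$, the probability on the right tends to $(1-t^{-2})^2$ by (7).

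*Step 2: General views.* Mark quantities of the Bingham model with the same $\theta$ by a prime. We continue to regard $\mathcal M$ as a function of $Y$. Under either model,
$$\mathbb E\|\mathcal M^\circ\|_F^2\le Cq.$$
In regimes 1 and 2, this holds because the bounds on $\mathcal M$ above used only Lemma 3 and (2). In regimes 3 and 4, it follows from $\|\mathcal M\|_F^2\le L$.

Given $G$, the divergence of the general model from the Bingham model for $j$ views is some $\kappa\le Cj\theta^2L^2$, by (1) and (12). The table shows that
$$N\sigma q\ge c\sigma^2L^2\qquad\text{in regimes 1–4},\tag{18}$$
so $\kappa=o(N\sigma q)$. By (2), the two models can be coupled with $\mathbb E\|Y-Y'\|_F^2\le C\kappa/N$.

The log-density of $j$ Bingham views is a convex function $h(Y)$, with gradient $\frac N2\sqrt\sigma\mathcal M^\circ$ in traceless directions. We have $D_j'=\mathbb Eh(Y')$ and $0\le D_j-\mathbb Eh(Y)\le\kappa$. Convexity bounds $|h(Y)-h(Y')|$ by $\|Y-Y'\|_F$ times the larger of the two endpoint gradient norms. Hence
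$$|D_j-D_j'|\le\kappa+C\sqrt{N\sigma q\kappa}=o(N\sigma q).$$
The same holds at $j_+=\lceil(1+\varepsilon)j\rceil$ for small $\varepsilon$. Sum (15) from $j$ to $j_+-1$ in both models. The terms $e_i$ contribute $o(N\sigma q)$. Monotonicity then gives $q_j\le q'_{j_+}+o(q)$. Apply Step 1 and let $\varepsilon\to0$.

*Step 3: The common formula.* Let $(\alpha_i,\sigma_i)$ be a sequence in any regime. For each $i$, regime 3 provides an arbitrarily large Bingham instance whose values of $\alpha$, $\sigma$, and $q_j/N$ are within a factor $1\pm1/i$ of $\alpha_i$, $\sigma_i$, and $J(\alpha_i,\sigma_i)/\sigma_i$. These instances form a sequence in the given regime, so $q_j\sim q$ along it. Since $q/N$ depends only on $(\alpha,\sigma)$, we get $q\sim NJ/\sigma$. ∎

By Proposition 2 and (6), $J(\alpha,s)/s$ is positive, nondecreasing in $s$, and at most $\alpha$. Thus (11) has a unique solution, and
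$$NLs_*\ge8n\log K.\tag{19}$$
If $s_*\to\infty$, regime 5 gives $s_*/n=O(\log K/(NL))$. Hence $\theta\to0$ in Theorem 1, as assumed above. Finally, let $\sigma\sim\lambda's_*$ lie in one of the regimes. Monotonicity of $J/s$ gives
$$\frac{N\theta q}{8}\le(\lambda+o(1))\log K\ \text{ if }\lambda'<1,\qquad\frac{N\theta q}{8}\ge(\lambda-o(1))\log K\ \text{ if }\lambda'>1.\tag{20}$$

*Proof of Corollary 1.* By Proposition 2, $N^2J\sim L^2s^2/(1-s)$ when $\limsup s<1$, and $N^2J\sim NL(s-1)^2/s$ when $\liminf s>1$. Solving these two equations gives (a) when $\Gamma=O(L^2)$ or $\Gamma\ge cNL$. In between, monotonicity gives $s_*\to1$.

For (b), supply extra views if necessary to reach regime 2. Then $\mathbb E\langle\hat P,\Pi_1\rangle\le\alpha L+\sqrt{Lq_j}+o(L)=o(L)$.

In (c), we have $s\to\lambda<1$. By (15), $\mathbb ED(p_j\|\mu_0)=O(L^2/K)\to0$. The predictive laws of all $R$ clusters therefore approach $\mu_0$ in total variation. ∎

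### E. Impossibility Below the Threshold

We show that many single labels can be changed at little cost in posterior probability.

*Proof of Theorem 1(i).* Pass to a subsequence and choose $\lambda'\in(\lambda,1)$ so that $\sigma=\lambda's_*$ lies in one of the regimes. Put $\delta=(1-\lambda)/4$ and $n_1=\lceil K/\log K\rceil$.

We give the estimator extra labeled views from clusters 1 and 2. For each of the two clusters, their number is independently uniform on the $n_1$ consecutive integers starting at $\lceil(\lambda'/\lambda-1)n\rceil$. In regime 5, we also reveal $\Pi_1$ and $\Pi_2$. Condition on true labels for which all original cluster sizes are $(1+o(1))n$.

Call the first $n_1$ original views of cluster 1 *candidates*. For $r=1,2$, let $F_r$ be the filter computed from the remaining views of cluster $r$, with $\varepsilon\to0$ slowly in Lemma 4. In regime 5, take $F_r=\Pi_r^\circ$. Define
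$$\mathcal H=\{P:\langle F_2-F_1,\xi\rangle\ge0\}.$$
Given the subspaces and the noncandidate views, the candidates fall in $\mathcal H$ independently, with a common probability $p$. By Lemma 4, w.h.p. $\langle F_1-F_2,\Pi_1\rangle\sim q$ and $\|F_1-F_2\|_F^2\sim2q$. Lemma 2(c) and (20) give
$$p=e^{-N\theta q/8}K^{o(1)}\ge K^{-\lambda-o(1)}.$$

Fix a candidate $k$. For $r=1,2$, let $p^{(r)}$ and $\hat\Pi^{(r)}$ be the predictive law and centered posterior mean of cluster $r$, given the labels and all observations except $P_k$. Put $\mu^{(r)}=\mu_{\sqrt\theta\hat\Pi^{(r)}}$, and identify laws with their densities. Changing label $k$ from 1 to 2 multiplies the posterior probability of the labeling by $p^{(2)}(P_k)/p^{(1)}(P_k)$.

By (16) and Proposition 2, there is an event $\mathcal E_k$ of probability $1-o(1)$, not involving $P_k$, on which
$$\|\hat\Pi^{(r)}-F_r\|_F^2=o(q),\qquad\|F_r\|_F^2\sim q,\qquad r=1,2.$$
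Given the subspaces and the noncandidates, $\mathcal E_k$ is independent of $P_k$. Markov's inequality shows that w.h.p. only $o(n_1p)$ candidates lie in $\mathcal H$ and violate $\mathcal E_k$. Consequently, w.h.p.
$$\#\{k:P_k\in\mathcal H\text{ and }\mathcal E_k\text{ holds}\}\ge K^{4\delta-o(1)}.\tag{21}$$

Next, let $\mathcal B_r=\{P:|\log(p^{(r)}/\mu^{(r)})|>\delta\log K\}$. We claim that
$$\mathbb E\big[p^{(r)}(\mathcal B_r)+\mu^{(r)}(\mathcal B_r)\big]\le K^{-1+o(1)}.\tag{22}$$
The quantity in brackets is at most a constant times the squared Hellinger distance, hence at most $CD(p^{(r)}\|\mu^{(r)})$. In regimes 1–4, average the first bound in (15) over the random number of extra views. The sum telescopes, and (18) and (20) give
$$CN\theta q/n_1+C\theta^2L^2\le C(\log K)^2/K.$$
In regime 5, the log-ratio is $CN\theta\sqrt L$-Lipschitz by (12). Under either law, (1) and (2) bound its absolute mean and its sub-Gaussian variance proxy by $CN\theta^2L=o(\log K)$. This proves (22) in all regimes.

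On $\mathcal E_k$, (13) gives
$$\log\frac{\mu^{(2)}}{\mu^{(1)}}=\frac{N\sqrt\theta}{2}\langle F_2-F_1,\xi\rangle+\frac{N\sqrt\theta}{2}\langle B,\xi\rangle+o(\log K),\qquad\|B\|_F^2=o(q).$$
Under $\mu^{(1)}$, the middle term has mean and variance proxy $o(\log K)$. Hence there is a set $\mathcal B_0$ with $\mu^{(1)}(\mathcal B_0)\le K^{-2}$ such that $\mu^{(1)}\le K^\delta\mu^{(2)}$ on $\mathcal H\setminus\mathcal B_0$.

On $\mathcal H$ outside $\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$, we thus have $p^{(2)}\ge K^{-3\delta}p^{(1)}$. The conditional law of $P_k$ is $p^{(1)}$. Under this law, the excluded part of $\mathcal H$ has probability at most
$$p^{(1)}(\mathcal B_1)+K^\delta\mu^{(1)}(\mathcal B_0)+K^{2\delta}\mu^{(2)}(\mathcal B_2).$$
By (22), the expected number of candidates in (21) that are excluded is at most $K^{2\delta+o(1)}$.

W.h.p., there are therefore $K^{4\delta-o(1)}$ distinct labelings, each with posterior probability at least $K^{-3\delta}$ times that of the truth. The posterior probability $Z$ of the true labeling tends to zero in probability. Since $\mathbb EZ$ is the expected sum of the squared posterior probabilities, every estimator succeeds with probability at most $R!\sqrt{\mathbb EZ}\to0$. ∎

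## IV. Methods

In this section, we prove parts (ii) and (iii) of Theorem 1. Part (ii) follows from part (iii) by passing to subsequences, so we assume that $\alpha$, $s$, and $K/L^2$ converge.

### A. Proposed Clustering Algorithm

Choose a fixed integer $n_0\ge3$ such that $(1-1/n_0)\lambda>1$ and $\sigma=(1-1/n_0)s$ lies in one of the five regimes. If $\lim s>R$, also require $\lim\sigma>R$. Put $j=(1-1/n_0)n$ and split the views into $n_0$ equal folds. For each fold, proceed as follows.

1. Cluster the views outside the fold, which we call the training views, with $o(K)$ errors.
2. For each estimated cluster, form $Y$ as in (14), with normalization $j^{-1/2}$, and compute its filter $\tilde F_r$.
3. Assign each view $k$ in the fold to the cluster that maximizes $\langle\tilde F_r,\xi_k\rangle$.

The training sets overlap in a positive fraction of the views, so the cluster names can be matched across folds by majority.

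We use two facts repeatedly. First, (19) gives $K=o(NL\sigma)$. Second, condition on the labels and subspaces, and let $g$ be a fixed $1$-Lipschitz function. By (2) and a union bound, w.h.p. all sets $S$ of views satisfy
$$\Big|g\Big(\sum_{k\in S}\xi_k\Big)-\mathbb Eg\Big(\sum_{k\in S}\xi_k\Big)\Big|\le C\sqrt{|S|K/N}.\tag{23}$$

### B. Initial Clustering

We begin with a standard spectral method, which deletes the diagonal of a Gram matrix as in [7].

**Lemma 6.** *Consider order $K$ vectors $y_k=v_{r_k}+\zeta_k\in\mathbb R^d$, with every cluster of size of order $K$. Suppose that the $\zeta_k$ are independent and centered, with $\mathbb Ee^{\langle u,\zeta_k\rangle}\le e^{C\|u\|^2/N}$. Suppose also that $\|v_r\|^2\le C\omega$ and $\|v_r-v_{r'}\|^2\ge c\omega$ for $r\ne r'$. If $N\omega/(1+\sqrt{d/K})\to\infty$, a polynomial-time method makes $o(K)$ errors w.h.p.*

*Proof.* Let $A$ be the Gram matrix with zero diagonal, and let $A^*_{kl}=\langle v_{r_k},v_{r_l}\rangle$. For a unit vector $x$ and $|u|\le cN$, decoupling and Gaussian comparison [20, Ch. 6] give
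$$\mathbb E\exp\Big(u\sum_{k\ne l}x_kx_l\langle\zeta_k,\zeta_l\rangle\Big)\le e^{Cu^2d/N^2}.$$
A net argument bounds the pure noise part of $A$ by $C(\sqrt{Kd}+K)/N$ in spectral norm. The mixed terms have expected squared Frobenius norm $O(K^2\omega/N)$. Hence $\|A-A^*\|=o(K\omega)$ w.h.p., and $\|[A]_R-A^*\|_F^2=o(K^2\omega^2)$. Rows of $A^*$ from different clusters are at squared distance at least $cK\omega^2$. Constant-factor approximate $R$-means on the rows of $[A]_R$ therefore makes $o(K)$ errors, as in [21]. ∎

**Proposition 3.** *Step 1 of the algorithm can be carried out w.h.p. It takes polynomial time if $K=o(\sigma^2L^2)$, or if $\alpha\to0$ and $\lim\sigma>R$.*

*Proof.* *Case 1: $K=o(\sigma^2L^2)$.* Apply Lemma 6 to $y_k=\xi_k$, with $d\le N^2$ and $\omega=\theta L$. The centers are separated because $\|\Pi_r-\Pi_{r'}\|_F^2\sim2L(1-\alpha)$ w.h.p.

This case includes regimes 1–3, where the table and (20) give $\sigma^2L^2\ge cK\log K$. It includes regime 5 when $\alpha$ stays positive, by (19). It also includes regimes 4 and 5 when $K=o(L^2)$.

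*Case 2: $\alpha\to0$ and $\lim\sigma>R$.* We compress the views using a pooled eigenspace, an idea also used in [9]. Fix $t$ with $1<t^2<\lim\sigma/R$. Take $j_0=\lceil t^2R^2/\theta\rceil$ training views, which leaves a positive fraction unused.

The matrix $V=[G_1,\dots,G_R]$ satisfies $\|V^TV-I\|\to0$ in probability. The pooled matrix $Y_0=j_0^{-1/2}\sum\xi_k$ therefore has the form in Lemma 3, with $\ell=RL$. Let $B=f(Y_0)$, with $f$ as in regime 4. W.h.p., $B$ has rank at most $RL$ and
$$\|V^TB^2V-(1-t^{-2})I\|_F^2=o(L).$$
Consequently, $\|B(\Pi_r-\Pi_{r'})B\|_F^2\sim2(1-t^{-2})^2L$.

Apply Lemma 6 to $y_k=B\xi_kB$ for unused views, with $\omega=\theta L$ and $d\le R^2L^2$. Its condition holds because $K=o(NL\sigma)$, which also gives $K=o(N^2\sigma^2)$.

To label all training views, split them into a fixed number of sufficiently small blocks. Cluster the first block together with each other block in turn, drawing the pool from outside that pair. Match the cluster names on the first block.

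*Case 3: regime 4.* This covers all remaining parameters. We solve (9) by exhaustive search over partitions. Let $\Phi(S)$ be the sum of the $L$ largest eigenvalues of $j^{-1/2}\sum_{k\in S}\xi_k$. Then (9) amounts to maximizing $\sum_r\Phi(S_r)$ over partitions $(S_1,\dots,S_R)$. Since $K=o(NL)$, (23) shows that $\Phi(S)-\mathbb E\Phi(S)=o(L)$ uniformly in $S$. By Lemma 3(c), the true partition has value at least $(1-o(1))RL(t+1/t)$, where $t^2=\lim\sigma$.

Consider a deterministic sequence of sets with $|S|/j\to a$. Suppose that the largest intersection of $S$ with a true cluster has size $(u+o(1))j$, so that $u\le\min(a,1)$. The mean of $j^{-1/2}\sum_{k\in S}\xi_k$ is at most $utVV^T+o(1)I$. For $a>0$, Lemma 3(b) gives
$$\limsup\frac{\mathbb E\Phi(S)}{L}\le y+\frac ay\le t+\frac at,\qquad y=\max(ut,\sqrt a).$$
The gap in the second inequality is $(t-y)(ty-a)/(ty)$. It is nonnegative, and vanishes only if $u=1$ or $a=t^2$. For $a=0$, the limit is $0<t$.

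The values of $a$ over the parts of a partition sum to $R$. To match the value of the true partition, every part must therefore have $u=1$ or $a=t^2$. Both alternatives imply $a\ge1$. Hence every part has $a=1$, and so $u=1$. Thus any maximizer makes $o(K)$ errors. ∎

### C. Refinement to Exact Clustering

*Proof of Theorem 1(iii).* Let $Y_r,F_r$ be computed from the true labels of the training views, and $\tilde Y_r,\tilde F_r$ from the estimated labels. The matrix $E=\tilde Y_r-Y_r$ is a difference of two sums over $o(K)$ views. By (23), Lemma 3, and $K=o(NL\sigma)$, w.h.p.
$$\|E\|_{(L)}=o\big(L+L\sqrt\sigma\big),\qquad\|E\|_F=o\big(\sqrt N+\sqrt{L\sigma}\big),\qquad\langle E,\Pi_{r'}\rangle=o(L\sqrt\sigma).$$

We claim that, for all $r,r'$,
$$\|\tilde F_r-F_r\|_F^2=o(q),\qquad\langle\tilde F_r-F_r,\Pi_{r'}\rangle=o(q).\tag{24}$$
This is immediate in regime 1. For smooth compactly supported $f$, Fourier inversion and Duhamel's formula show that $Y\mapsto f(Y)$ is Lipschitz in every unitarily invariant norm. Since $|\langle B^\circ,\Pi_{r'}\rangle|\le2\|B\|_{(L)}$ for every symmetric $B$, this gives (24) in regimes 2 and 3.

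In regime 4, $f(Y_r)$ has rank at most $L$ w.h.p. The Eckart–Young–Mirsky theorem gives
$$\big\|[f(\tilde Y_r)]_L-f(Y_r)\big\|_{(L)}\le2\|f(\tilde Y_r)-f(Y_r)\|_{(L)}=o(L).$$
The matrix on the left has rank at most $2L$ and spectral norm at most one, so (24) follows. Regime 5 is identical after division by $\sqrt\sigma$.

Now condition on the labels, the subspaces, and the training views. Consider a view of cluster $r$ in the held-out fold. For $r'\ne r$, put $B=\tilde F_r-\tilde F_{r'}$. Lemma 4 and (24) show that w.h.p.
$$\langle B,\Pi_r\rangle\ge(1-2\varepsilon)q,\qquad\|B\|_F^2\le2(1+2\varepsilon)q.$$
Assigning the view to $r'$ requires $\langle B,\eta\rangle\le-b\langle B,\Pi_r\rangle$. In the notation of Lemma 2(c), this is a deviation with $a^2/2\ge(1-C\varepsilon)N\theta q/8$. By (20), its probability is at most $K^{-1-c}$ for sufficiently small $\varepsilon$. A union bound over views and folds proves exact clustering.

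Exhaustive search is needed only when $\alpha\to0$, $\lim K/L^2>0$, and $\lim s\le R$. In that case Corollary 1(a) gives $\liminf s_*\ge1$, so $\lambda\le R$. ∎

### D. On Using Only the Leading Eigenvectors

For given labels, criterion (9) represents each cluster by the projector $\hat P_r$ onto the $L$ leading eigenvectors of its summed views. It assigns a new view to the nearest $\hat P_r$ in chordal distance. This rule can lose all the information about the label.

**Proposition 4.** *In the setting of Theorem 1, consider Bingham views with $L\log K=o(N)$ and $s\to s_0\in(0,1)$. Even if the $\hat P_r$ are computed from the true labels, the nearest-subspace rule classifies a new view correctly with probability tending to $1/R$.*

*Proof.* Let the new view belong to cluster 1. The bound $d_1\le C\alpha$ in the proof of Proposition 2 gives $\mathbb E\langle\hat P_1,\Pi_1\rangle\le C\alpha L$. For $r\ne1$, independence gives $\mathbb E\langle\hat P_r,\Pi_1\rangle=\alpha L$.

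Since $s_*$ is bounded below, (11) and regime 2 give $L^2=O(K\log K)$. The normalized scores $\langle\hat P_r,\xi\rangle/\sqrt{2L/N}$ therefore have conditional means of order at most $\alpha\sqrt{NL\theta}=O(\sqrt{\alpha\log K})\to0$, in probability. The normalized matrices $\hat P_r^\circ$ are asymptotically orthogonal. By Lemma 2(b), the scores converge jointly to independent standard normal variables. ∎

When $K\log K$ is proportional to $L^2$, these hypotheses are compatible with $\lambda>1$. The spectral filter then clusters every view correctly without any labels, while the leading-eigenvector rule performs at chance with all of them.

## V. Conclusions

We determined the noise threshold for exact Subspace Clustering of Subspaces. Equation (11) covers all shared dimensions and all subexponential numbers of views, and it depends on the noise model only through the strength $w$. It shows that clustering can be strictly easier than estimating the shared subspaces.

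The results are asymptotic. They assume a fixed number of equally likely clusters, independent uniform subspaces, and views of dimension proportional to $N$. One question within this model remains unresolved. When $L=o(N)$, $K$ is at least of order $L^2$, and $s_*<s\le R$, our initial clustering uses exhaustive search. We have neither a polynomial-time method nor a hardness proof in that window.
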